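\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\parbold}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\W}{\mathcal{W}}
\newcommand{\Us}{\mathcal{U}^{\mathsf{soc}}}
\newcommand{\Up}{\mathcal{U}^{\mathsf{pri}}}
\newcommand{\Os}{\mathrm{OPT}^{\mathsf{soc}}}
\newcommand{\Op}{\mathrm{OPT}^{\mathsf{pri}}}
\newcommand{\ra}{r^{\mathsf{app}}}
\newcommand{\rs}{r^{\mathsf{soc}}}
\newcommand{\rp}{r^{\mathsf{pri}}}
\newcommand{\rc}{r^{\mathsf{acc}}}

\title{The welfare frontier of strategic ranking with power-law costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

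\begin{abstract}
In the strategic ranking model of Liu, Garg and Borgs, a school's admission policy trades off applicant welfare, societal utility and the school's private utility. We ask how far better policies can ease this tradeoff. Suppose that the cost of a score is proportional to its $a$-th power, with $a>1$. We show that a single policy can guarantee the three stakeholders fractions $\alpha$, $\beta$ and $\gamma$ of their optima, up to arbitrarily small error and for every skill distribution and capacity, if and only if
\[
\alpha+\beta^a+\gamma\le 1 .
\]
For the school and society, the bound is tight for \emph{every} fixed skill distribution as the capacity $\rho$ tends to zero. The two-level lotteries studied previously guarantee these two parties a common fraction of exactly $\rho^{(a-1)/(2a-1)}$, even when measured against other two-level lotteries. The cost assumption matters. We construct a convex cost for which no single policy matches a suitably biased coin flip between the school's and society's preferred policies, although the shortfall is very small.
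\end{abstract}

\section{INTRODUCTION}

An admission rule decides who gets a seat, and it also decides how hard everyone studies. A strict cutoff draws intense effort from a few students and none from the rest. A lottery among all who pass an easy test draws a little effort from nearly everyone. A lottery with no test spares applicants all effort. A school, an education ministry and the applicants may each prefer a different one of these rules, yet only one rule can be announced.

\citet{LGB} capture this conflict in their model of \emph{strategic ranking}. A school with capacity $\rho$ assigns an admission probability to each rank, and applicants of differing skill compete by exerting costly effort. The school values the scores of those it admits, society values the scores of all applicants, and applicants value admission net of effort. Liu et al.\ study the conflict mainly for \emph{two-level} policies, which run a lottery among the applicants above a cutoff. They also show by example that a third level can help the school. This leaves open how much of the conflict comes from the restriction to two levels, and how much would survive any reward design.

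We answer this question when the cost of effort and the return to effort are power laws, as in the running example of Liu et al. The cost of a score then grows as its $a$-th power for some $a>1$. We measure each stakeholder's utility as a \emph{share} of the best that the stakeholder could get. Our contributions are as follows.

\textbf{First} (Section~\ref{sec:frontier}), we prove a limit on every reward design. For each skill distribution, as $\rho\to0$, society's share $\beta$ and the school's share $\gamma$ satisfy $\beta^a+\gamma\le1+o(1)$. When skills are nearly equal, the applicants' share $\alpha$ can be added to the left side at a small error. Neither extra levels nor randomizing over policies avoids this limit.

\textbf{Second} (Sections~\ref{sec:frontier} and~\ref{sec:env}), we show that the limit can be reached for every skill distribution and every capacity. If $\alpha+\beta^a+\gamma=1$, any two policies can be merged into one that keeps a fraction $\beta$ of the first policy's societal utility and a fraction $\gamma$ of the second policy's private utility. The merged policy also secures a share $\alpha$ of applicant welfare and of access for a disadvantaged group. At $a=4$, the exponent in the example of Liu et al., the school and society can both receive over $72\%$ of their optima. With two-level policies the corresponding guarantee is at most $\rho^{3/7}$.

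\textbf{Third} (Section~\ref{sec:general}), we consider general convex costs. Against two-level benchmarks, the shares that can be guaranteed are exactly those with $\alpha+\beta+\gamma\le1$, and three levels suffice. Against unrestricted benchmarks, we construct an instance where this guarantee fails by a small margin. We do not determine the exact frontier in that last setting.

\subsection{Related work}

\parbold{Strategic classification and ranking} Following \citet{Hardt}, \citet{Milli} and \citet{BG} examine the burden that a classifier places on strategic individuals and the role of randomness. Our model, its equilibrium and its welfare criteria all come from \citet{LGB}. They show that the stakeholders prefer different policies, but do not bound what one policy can offer them together.

\parbold{Economics: contests} \citet{OS16,OS19,OS20} study large contests, including the pooling of ranks and prize schedules that maximize performance. \citet{Fang} show that unequal prizes discourage effort under convex costs. \citet{LQ} optimize a weighted sum of matching efficiency and agent utility when effort is wasteful.

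Closest to us is \citet{GHS}. They consider $n$ identical contestants with power-law costs, and maximize a weighted sum of average quality and prize-weighted quality. These are the analogues of societal and private utility. They show that winner-take-all can be arbitrarily bad, and that an optimal contest has a top prize, equal middle prizes and nothing for last place. The three-level policy in our Proposition~\ref{prop:general} has a similar shape. Our question concerns simultaneous guarantees, and its main difficulty comes from unequal skills. Society may then want large reward increments for a few exceptional applicants, which competes with the school's wish to admit a larger group with certainty.

\parbold{Auctions with several objectives} \citet{DP} seek auctions that approximate revenue and efficiency at once, and \citet{DPPS} study the Pareto curve of these two objectives. \citet{GOS} study auctions with convex perceived payments. In our setting, the school's utility is a product of the allocation and the score, and averaging two policies does not average their utilities. From auction theory we borrow the view of a monotone rule as a distribution over quantile thresholds \citep{Myerson,BR}. Our fixed point over welfare weights is in the spirit of \citet{Negishi}.

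\section{MODEL AND EQUILIBRIUM}\label{sec:model}

\subsection{Model}

We recall the model of \citet{LGB}, in the case where zero effort is costless and yields zero score.

\parbold{Applicants} A unit mass of applicants have ranks $\theta$ uniform on $[0,1]$ and skills $f(\theta)\ge0$, where $f$ is continuous and strictly increasing. Effort $e\ge0$ costs $p(e)$ and yields the score $v=g(e)f(\theta)$. Both $g$ and $p$ are continuous and strictly increasing, $g$ is concave, $p$ is strictly convex, and $g(0)=p(0)=0$. A score $v$ therefore costs $C(v/f(\theta))$, where $C=p\circ g^{-1}$ is strictly convex.

We say that costs are \emph{power-law with exponent $a>1$} if $C(z)=z^a$. After rescaling scores, this covers every admissible pair of power functions $g$ and $p$. For example, $g(e)=\sqrt e$ and $p(e)=e^2$ give $a=4$.

\parbold{School} A \emph{policy} is a non-decreasing step function $\lambda$ from ranks to admission probabilities, with $\mathbb E[\lambda]=\rho\in(0,1)$. It has levels $\ell_0<\dots<\ell_{K-1}$ and cutoffs $0<c_1<\dots<c_{K-1}<1$, for some finite $K$. As in Liu et al., a \emph{two-level policy} has $K=2$ and $\ell_0=0$. It is \emph{non-randomized} if $\ell_1=1$.

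\parbold{Welfare and shares} Applicant welfare, societal utility and the school's private utility are
\[
\W=\rho-\mathbb E[p(e)],\qquad \Us=\mathbb E[v],\qquad \Up=\mathbb E[\lambda v],
\]
all evaluated in equilibrium. The largest value of $\W$ is $\rho$, attained by the constant policy. Let $\Os$ and $\Op$ be the suprema of $\Us$ and $\Up$ over all policies.

\begin{definition}[Shares]
The shares of a policy are $\ra=\W/\rho$, $\rs=\Us/\Os$ and $\rp=\Up/\Op$. For a given cost, a triple $(\alpha,\beta,\gamma)\in[0,1]^3$ \emph{can be guaranteed} if for every $f$, $\rho$ and $\varepsilon>0$ some policy has $\ra\ge\alpha-\varepsilon$, $\rs\ge\beta-\varepsilon$ and $\rp\ge\gamma-\varepsilon$.
\end{definition}

The error $\varepsilon$ allows for suprema that are not attained.

\subsection{Equilibrium scores}

We evaluate each policy at the equilibrium given by the second price effort theorem of \citet[Section~2.2]{LGB}. In it, an applicant with $\theta\in[c_k,c_{k+1})$ is admitted with probability $\ell_k$ and has score $v_k$, where $c_0=0$, $c_K=1$, and
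\begin{equation}\label{eq:rec}
v_0=0,\qquad C\!\left(\frac{v_k}{f(c_k)}\right)-C\!\left(\frac{v_{k-1}}{f(c_k)}\right)=\ell_k-\ell_{k-1}.
\end{equation}

From now on we index applicants by their \emph{quantile} $q=1-\theta$, so that small $q$ means high skill, and we write $s(q)=f(1-q)$. We encode a policy by a measure $\mu$ with mass $\ell_k-\ell_{k-1}$ at $1-c_k$, mass $\ell_0$ at $1$, and mass $1-\ell_{K-1}$ at $0$. Then $\lambda(q)=\mu([q,1])$ for $q>0$. \emph{Policies are exactly the finitely supported probability measures on $[0,1]$ with mean $\rho$.} An atom of mass $\Delta$ at $q$ uses $q\Delta$ units of capacity.

For power-law costs, \eqref{eq:rec} becomes
\begin{equation}\label{eq:power}
v(q)^a=\int_{[q,1]}F\,d\mu,\qquad\text{where } F(q)=s(q)^a \text{ for } q<1 \text{ and } F(1)=0 .
\end{equation}
For general costs we use the following lemma. Let $\mu_h$ denote the image of $\mu$ under $q\mapsto hq$.

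\begin{lemma}[Comparison]\label{lem:comp}
Let $C$ be convex, strictly increasing and unbounded with $C(0)=0$, and let $f$ be non-decreasing and positive on $(0,1]$. Define the scores of any finitely supported measure by \eqref{eq:rec}.
\begin{enumerate}
\item[(i)] $C(v(q)/s(q))\le\lambda(q)-\ell_0$. In particular, every applicant's welfare is at least $\ell_0$.
\item[(ii)] If $t,h\in(0,1]$ and $\mu'\ge t\mu_h$, then the scores of $\mu'$ satisfy $v'(hq)\ge t\,v(q)$.
\item[(iii)] Scores are non-decreasing and homogeneous of degree one in $f$, and non-increasing in the marginal cost $C'$.
\end{enumerate}
\end{lemma}

All proofs are in the appendix.

\section{WELFARE FRONTIER}\label{sec:frontier}

In this section costs are power-law with exponent $a>1$.

\parbold{Two-level policies} We first measure the conflict between the school and society within the class that Liu et al.\ analyze.

\begin{proposition}[Exact guarantee for two-level policies]\label{prop:two}
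Let $x=\rho^{(a-1)/(2a-1)}$. For every $f$, some two-level policy gives both the school and society at least a fraction $x$ of their suprema over two-level policies. For every $\rho$ and $x'>x$, there is an $f$ for which no two-level policy gives both a fraction $x'$.
\end{proposition}

For a selective school, then, there may be no useful compromise among two-level policies. A wide lottery offers too small a chance of admission to produce high scores, and a narrow one leaves most applicants idle.

\parbold{A limit on all policies} Part of this conflict remains however many levels are used.

\begin{theorem}[Impossibility]\label{thm:limit}
Fix $a>1$ and any skill function $f$. As $\rho\to0$, uniformly over all policies,
\[
(\rs)^a+\rp\le1+o(1)
\qquad\text{and}\qquad
\ra+\left(\frac{f(0)}{f(1)}\,\rs\right)^{a}+\rp\le1+o(1).
\]
\end{theorem}

The reason is that the stakeholders need capacity to be spent in different places. The school benefits from cutoffs that a fraction of order $\rho$ of applicants pass. Society benefits from cutoffs that many more pass. When skills are nearly equal, competition dissipates the rewards at both kinds of cutoff, and applicants benefit only from the floor $\ell_0$. Both inequalities define convex sets, so they also hold for expected shares when the policy is drawn at random and announced before effort is chosen.

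\parbold{Reaching the limit} Our main result matches this bound at every capacity.

\begin{theorem}[Merging two policies]\label{thm:merge}
Fix $a>1$, $f$ and $\rho$. Let $\lambda^S$ and $\lambda^P$ be any policies, with $K_S$ and $K_P$ levels, and let $\alpha,\sigma,\gamma\ge0$ sum to $1$. Then some policy $\lambda$ with at most $K_S+K_P$ levels satisfies
\[
\ell_0\ge\alpha\rho,\qquad \Us(\lambda)\ge\sigma^{1/a}\,\Us(\lambda^S),\qquad \Up(\lambda)\ge\gamma\,\Up(\lambda^P).
\]
\end{theorem}

By Lemma~\ref{lem:comp}(i), the first inequality gives \emph{each} applicant welfare at least $\alpha\rho$.

The obvious candidate is the average $\alpha\rho+\sigma\lambda^S+\gamma\lambda^P$. It scales down both the scores and the admission probabilities of the school's preferred applicants, and so ensures the school only a fraction $\gamma^{1+1/a}$. The school would rather keep the steps of $\lambda^P$ at full height and move them toward the top. But probabilities cannot exceed one, so this leaves no room for the steps of $\lambda^S$.

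We make room by shrinking each step of $\lambda^S$ by a factor $1/(1+kX)$, where $X$ is the height of the moved policy $\lambda^P$ at that step. With this choice, a weighted sum of the two parties' surpluses is non-negative rank by rank, for every $k\ge0$. A fixed point argument then selects $k$ so that neither surplus is negative.

\begin{corollary}[The frontier]\label{cor:frontier}
For power-law costs with exponent $a>1$, a triple $(\alpha,\beta,\gamma)$ can be guaranteed if and only if $\alpha+\beta^a+\gamma\le1$.
\end{corollary}

The largest share that can be guaranteed to all three stakeholders solves $2x+x^a=1$. It is $\sqrt2-1$ for $a=2$ and about $0.475$ for $a=4$. For the school and society alone it solves $x+x^a=1$, which gives about $0.618$ and $0.724$. The two theorems also show that, as $\rho\to0$, the frontier between the school and society converges to the same curve $\beta^a+\gamma=1$ for every fixed skill distribution.

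\section{ENVIRONMENT DIFFERENCES}\label{sec:env}

Liu et al.\ also consider two equally large groups, $\mathsf A$ and $\mathsf B$, with the same skill distribution, whose scores are multiplied by environment factors $\psi_{\mathsf A}>\psi_{\mathsf B}>0$. This is the base model with $f$ replaced by the quantile function of environment-scaled skill. We assume $f(0)=0$, so that this quantile function is continuous and strictly increasing.

\emph{Access} is the average admission probability in group $\mathsf B$. It is at most $\rho$, with equality for the constant policy. Let $\rc$ be access divided by $\rho$.

\begin{proposition}[Access and private utility]\label{prop:access}
Fix power-law costs, $f$ with $f(0)=0$, and $\psi_{\mathsf A}>\psi_{\mathsf B}>0$.
\begin{enumerate}
\item[(i)] The policy of Theorem~\ref{thm:merge} has $\rc\ge\alpha$.
\item[(ii)] As $\rho\to0$, uniformly over all policies, $\rc+\rp\le1+o(1)$.
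\item[(iii)] Every two-level policy with positive access has $\rp=O(\rho^{1/a})$.
\end{enumerate}
\end{proposition}

A very selective school that obtains access by lowering its cutoff thus loses almost all of its utility. With the best design, each share of access costs an equal share of private utility, and in the limit no policy offers a better rate.

\section{GENERAL EFFORT COSTS}\label{sec:general}

We now allow any $g$ and $p$ as in Section~\ref{sec:model}. Letting $a\to1$ in Corollary~\ref{cor:frontier} shows that no triple with $\alpha+\beta+\gamma>1$ can be guaranteed for all costs. Against two-level benchmarks this bound is exact.

\begin{proposition}[Guarantees for all convex costs]\label{prop:general}
Let $\alpha,\beta,\gamma\ge0$ sum to $1$, and fix any $g$, $p$, $f$ and $\rho$.
\begin{enumerate}
\item[(i)] For any two-level policies $\lambda^S$ and $\lambda^P$, some policy with at most three levels has $\ell_0\ge\alpha\rho$, $\Us\ge\beta\,\Us(\lambda^S)$ and $\Up\ge\gamma\,\Up(\lambda^P)$.
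\item[(ii)] For arbitrary policies $\lambda^S$ and $\lambda^P$, some policy has $\ell_0\ge\alpha\rho$, $\Us\ge\beta\,\Us(\lambda^S)$ and $\Up\ge(1-\beta)\gamma\,\Up(\lambda^P)$.
\end{enumerate}
Moreover, for any three fractions with sum greater than $1$, there is an instance where no policy attains these fractions of $\rho$ and of the two-level suprema of $\Us$ and $\Up$.
\end{proposition}

One might expect the factor $1-\beta$ in (ii) to be removable. A public coin flip between $\lambda^S$, $\lambda^P$ and the constant policy avoids it in expectation, and for power-law costs a single policy does at least as well. Our last result shows that the loss cannot be removed entirely.

\begin{theorem}[A coin flip can beat every policy]\label{thm:counter}
There is an instance with $g(e)=e$ and strictly convex $p$, and a constant $\delta_0>0$, such that no policy has both
\[
\rs\ge1-10^{-5}-\delta_0\qquad\text{and}\qquad\rp\ge10^{-5}-\delta_0 .
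\]
\end{theorem}

In the example, every applicant can reach a modest score, proportional to skill, almost for free. Society collects these scores with many tiny steps. A large step that serves the school makes some of them redundant, and this overlap acts as a fixed cost of compromise. The margin $\delta_0$ in our proof is very small. The example shows that the set of attainable utility guarantees need not be convex, and that Theorem~\ref{thm:merge} does not extend to all convex costs even with $\sigma$ in place of $\sigma^{1/a}$.

\section{DISCUSSION}

Under power-law costs, the tradeoff found by \citet{LGB} has two parts. The unbounded part comes from the restriction to two levels, and disappears with richer policies. The remaining part, $\alpha+\beta^a+\gamma\le1$, comes from the capacity constraint. It can be read as a division of seats: a fraction $\alpha$ is given out unconditionally, a fraction $\beta^a$ is used to raise scores across the population, and a fraction $\gamma$ serves the school.

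Two questions remain. For general convex costs and unrestricted benchmarks, the best share that can be guaranteed to all three stakeholders is at least $1-1/\sqrt2\approx0.293$, by Proposition~\ref{prop:general}(ii) with $\alpha=\beta=1-1/\sqrt2$, and at most $1/3$. We do not know its value. Also, Corollary~\ref{cor:frontier} is a worst case over capacities, and the exact frontier at a fixed $\rho$ may be larger.

\appendix

\section{Proofs for Section~\ref{sec:model}}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
(i) An applicant in band $k\ge1$ pays at most $C(v_k/f(c_k))$. This is at most $\ell_k-\ell_0$, by \eqref{eq:rec}, induction on $k$ and the monotonicity of $f$.

(ii) Let $N(v,s,\Delta)$ be the solution $u\ge v$ of $C(u/s)-C(v/s)=\Delta$. It is non-decreasing in $v$ and $\Delta$. Since $C$ is convex, its slope over $[ty,tz]$ is at most its slope over $[y,z]$. That is,
\[
C(tz)-C(ty)\le t\,\bigl(C(z)-C(y)\bigr)\qquad(0\le y\le z,\ 0<t\le1).
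\]
This gives $N(tv,s,t\Delta)\ge tN(v,s,\Delta)$. Applied with $t=s/s'$ for $s'\ge s$, it also shows that $N$ is non-decreasing in $s$.

Now go through the atoms of $\mu$ in $(0,1)$ in decreasing order. An atom of mass $\Delta$ at $q$ corresponds to an atom of $\mu'$ of mass at least $t\Delta$ at $hq$, where skill is at least $s(q)$. The other atoms of $\mu'$ only raise scores. The claim follows by induction.

(iii) $N$ is non-decreasing in $v$ and $s$, homogeneous of degree one in $(v,s)$, and non-increasing in $C'$. Induction over the atoms finishes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:frontier}}

By \eqref{eq:power}, every policy satisfies $v\le f(1)\lambda^{1/a}\le f(1)$.

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Put $d=1-1/a$ and $R(q)=q^{d}s(q)$. The two-level policy with a lottery among the top $q\in[\rho,1)$ has
\[
\Us=\rho^{1/a}R(q),\qquad \Up=\rho^{1+1/a}R(q)/q .
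\]
The second expression is largest at $q=\rho$. Let $q_0=\rho^{a/(2a-1)}$, so that $q_0^{d}=x=\rho/q_0$.

\emph{Guarantee.} Let $q^*$ maximize $R$ on $[\rho,1]$. If $R(\rho)\ge xR(q^*)$, choose $q=\rho$. Otherwise choose $q=q_0q^*<1$. Every $q'\in[q,q^*]$ has $R(q')\ge q_0^dR(q^*)=xR(q^*)$. Hence $q>\rho$, society receives a fraction at least $x$, and $R(q)>R(\rho)$. The school's fraction is $(R(q)/R(\rho))(\rho/q)\ge\rho/q_0=x$.

\emph{Tightness.} First let $s$ equal $1$ on $[0,\rho]$ and $\rho^d/x<1$ on $(\rho,1]$. Then $\sup R=\rho^d/x$. Society's fraction is $x$ at $q=\rho$, and it is $q^d\le x$ for $\rho<q\le q_0$. For $q\ge q_0$, the school's fraction is
\[
(\rho^d/x)(\rho/q)^{1/a}\le(\rho/x)^d=x .
\]
Now take a continuous, strictly decreasing $s$ that is within a factor $1+\varepsilon$ of this step function outside $(\rho,(1+\varepsilon)\rho)$. Inside that interval $R(q)\le(1+\varepsilon)R(\rho)$. So every two-level policy leaves one of the parties with at most $x+O(\varepsilon)$.
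\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $\eta=\rho^{(a+1)/(2a)}$. Since $a>1$, each of $\eta$, $\rho/\eta$ and $\eta/\rho^{1/a}$ tends to $0$. Split the capacity of a policy $\mu$ as
\[
\alpha\rho=\mu(\{1\}),\qquad \sigma\rho=\int_{(\eta,1)}q\,d\mu,\qquad \gamma\rho=\int_{[0,\eta]}q\,d\mu,
\]
so that $\alpha+\sigma+\gamma=1$.

\emph{Society.} Let $\nu$ be the restriction of $\mu$ to $(\eta,1)$, with scores $v_\nu$. Then $v\le v_\nu+f(1)\mathbf 1[q\le\eta]$. If $\sigma>0$, the measure $\nu/\sigma$ has first moment $\rho$ and mass at most $\rho/\eta\le1$. Adding an atom at $0$ makes it a policy, whose scores are $\sigma^{-1/a}v_\nu$. Hence $\int v_\nu\le\sigma^{1/a}\Os$, which also holds when $\sigma=0$. For $\rho\le1/2$, a lottery among the top half shows that $\Os\ge\frac12f(\frac12)(2\rho)^{1/a}$. Therefore
\begin{equation}\label{eq:lim1}
\rs\le\sigma^{1/a}+O(\eta/\rho^{1/a}),\qquad\text{and so}\qquad(\rs)^a\le\sigma+o(1).
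\end{equation}

\emph{School.} By Jensen's inequality, $\int_0^qv\le f(1)\,q\min\{1,(\rho/q)^{1/a}\}$. By Fubini's theorem,
\[
\Up=\int\Bigl(\int_0^qv\Bigr)d\mu(q)\le f(1)\,\rho\,\bigl(\gamma+(\rho/\eta)^{1/a}\bigr).
\]
Non-randomized admissions show that $\Op\ge\rho f(1-\rho)$. Since $f$ is continuous,
\begin{equation}\label{eq:lim2}
\rp\le\gamma+o(1).
\end{equation}

\emph{Applicants.} The applicant at quantile $y<1$ pays $v(y)^a/F(y)$. By \eqref{eq:power} and Fubini's theorem,
\[
\W=\int\int_0^q\Bigl(1-\frac{F(q)}{F(y)}\Bigr)dy\,d\mu(q)\le\int q\Bigl(1-\frac{F(q)}{F(0)}\Bigr)d\mu(q).
\]
Let $m=(f(0)/f(1))^a$. The last bracket equals $1$ at $q=1$, is at most $1-m$ on $(\eta,1)$, and is $o(1)$ on $[0,\eta]$. Thus
\begin{equation}\label{eq:lim3}
\ra\le\alpha+(1-m)\sigma+o(1).
\end{equation}

None of the error terms depends on $\mu$. Adding \eqref{eq:lim1} and \eqref{eq:lim2} gives the first claim. Adding $m$ times \eqref{eq:lim1} to \eqref{eq:lim2} and \eqref{eq:lim3} gives the second.
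\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:merge}]
If $\gamma=0$, take $\lambda=\alpha\rho+\sigma\lambda^S$. Assume from now on that $\gamma>0$, and rescale skills so that $f(1)=1$. All scores then lie in $[0,1]$. Let $\mu^S,\mu^P$ be the measures of the two policies and $v^S,v^P$ their scores. Set $\lambda^P(q)=v^P(q)=0$ for $q>1$.

\emph{Step 1: candidates.} For $h\in[\gamma,1]$ and a function $w$ from the support of $\mu^S$ to $[0,1]$, let
\begin{equation}\label{eq:cand}
\mu=\alpha\rho\,\delta_1+\sigma w\mu^S+t\,\mu^P_h,\qquad
t=\gamma+\alpha(1-\rho)+\sigma\int(1-w)\,d\mu^S ,
\end{equation}
where $\delta_1$ is the unit mass at $1$. This is a probability measure, and $t\in[\gamma,1]$. Its mean is $\rho$ exactly when
\begin{equation}\label{eq:cap}
h=\frac1t\Bigl(\gamma+\frac\sigma\rho\int q\,(1-w(q))\,d\mu^S(q)\Bigr).
\end{equation}
It has at most $(K_S-1)+K_P$ atoms in $(0,1)$, so $\lambda(q)=\mu([q,1])$ has at most $K_S+K_P$ levels. Since $F$ is non-increasing and $h\le1$, \eqref{eq:power} shows that its scores are at least
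\[
u(q):=\Bigl(t\,v^P(q/h)^a+\sigma\int_{[q,1]}Fw\,d\mu^S\Bigr)^{1/a}.
\]
Define the surpluses
\[
A=\int_0^1u-\sigma^{1/a}\Us(\lambda^S),\qquad B=\int_0^1\lambda u-\gamma\,\Up(\lambda^P).
\]
Both are at most $1$. By dominated convergence, they are continuous in $(h,w)$, which ranges over a compact finite-dimensional set. It therefore suffices to find, for each $\varepsilon\in(0,1)$, a pair $(h,w)$ satisfying \eqref{eq:cap} with $A,B\ge-3\varepsilon$. A limit point as $\varepsilon\to0$ then gives the required policy.

\emph{Step 2: a fixed point.} Let $Y:[0,\infty)\to[0,1]$ be continuous, non-increasing, and equal to $\lambda^P$ outside a set of measure at most $\varepsilon$. For $(k,h)\in[0,1/\varepsilon]\times[\gamma,1]$, set
\[
w(q)=\frac1{1+kY(q/h)} .
\]
Let $\Phi(k,h)$ be the right side of \eqref{eq:cap}. Since $t\le1$, we have $\Phi\ge\gamma$. The function $1-w$ is non-increasing, and $\mu^S$ is a probability measure with mean $\rho$. Chebyshev's correlation inequality thus gives $\int q(1-w)\,d\mu^S\le\rho\int(1-w)\,d\mu^S$, so $\Phi\le1$. By Brouwer's theorem, the continuous map
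\[
(k,h)\longmapsto\Bigl(\min\bigl\{1/\varepsilon,\ \max\{0,\ k+A-B\}\bigr\},\ \Phi(k,h)\Bigr)
\]
has a fixed point. Fix one. It satisfies \eqref{eq:cap}, and hence $th\ge\gamma$.

\emph{Step 3: an inequality at each rank.} Let $\kappa=k/t$. Take $q\in(0,1)$ with $Y(q/h)=\lambda^P(q/h)$. Call this common value $X$, and let $M=1+\kappa\lambda(q)$. We claim that
\begin{equation}\label{eq:M}
M\ge1+kX\qquad\text{and}\qquad M\ge\kappa X .
\end{equation}
The first inequality holds because $\lambda(q)\ge tX$. For the second, let $T=\sigma\int_{[0,q)}w\,d\mu^S$, and note that $T\le1-t$. Since $\mu$ has mass one,
\[
\lambda(q)=tX+(1-t-T)\ge(1-T)X .
\]
For $y<q$ we have $Y(y/h)\ge X$, so $kXw(y)\le1-w(y)$. Integrating gives
\[
kXT\le\sigma\int(1-w)\,d\mu^S\le t .
\]
Thus $\kappa X\le\kappa\lambda(q)+\kappa XT\le M$, which proves \eqref{eq:M}.

By \eqref{eq:M}, we have $t\ge kX/M$. For $y\ge q$ we also have $w(y)\ge1/(1+kX)\ge1/M$. Hence
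\[
u(q)^a\ge\frac{kX}M\,v^P(q/h)^a+\frac1M\,\sigma\,v^S(q)^a .
\]
The weights $kX/M$ and $1/M$ sum to at most $1$. Put any remaining weight on $0$, apply the concavity of $z\mapsto z^{1/a}$, and multiply by $M$. The result is
\begin{equation}\label{eq:point}
u(q)+\kappa\,\lambda(q)u(q)\ \ge\ \sigma^{1/a}v^S(q)+\kappa\,t\,\lambda^P(q/h)\,v^P(q/h).
\end{equation}

\emph{Step 4: conclusion.} Inequality \eqref{eq:point} holds outside a set of measure at most $\varepsilon$, and its right side never exceeds $1+\kappa$. Also,
\[
\int_0^1t\,\lambda^P(q/h)\,v^P(q/h)\,dq=th\,\Up(\lambda^P)\ge\gamma\,\Up(\lambda^P).
\]
Integrating \eqref{eq:point} therefore gives $A+\kappa B\ge-(1+\kappa)\varepsilon$. There are three cases at the fixed point.
\begin{itemize}
\item If $0<k<1/\varepsilon$, then $A=B$, so both are at least $-\varepsilon$.
\item If $k=0$, then $B\ge A$ and $\kappa=0$, so $B\ge A\ge-\varepsilon$.
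\item If $k=1/\varepsilon$, then $A\ge B$ and $\kappa\ge1/\varepsilon$, so $A\ge B\ge-1/\kappa-(1+1/\kappa)\varepsilon\ge-3\varepsilon$.
\end{itemize}
In each case $A,B\ge-3\varepsilon$, as required.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:frontier}]
Suppose $\alpha+\beta^a+\gamma\le1$. Apply Theorem~\ref{thm:merge} with $\sigma=1-\alpha-\gamma$ to nearly optimal $\lambda^S$ and $\lambda^P$, and use Lemma~\ref{lem:comp}(i). Suppose instead that $\alpha+\beta^a+\gamma>1$. Take $f(\theta)=1+\delta\theta$, with $\delta>0$ so small that $\alpha+(\beta/(1+\delta))^a+\gamma>1$. Theorem~\ref{thm:limit} rules out the triple for small $\rho$.
\end{proof}

\section{Proofs for Section~\ref{sec:env}}

\begin{proof}[Proof of Proposition~\ref{prop:access}]
Part (i) holds because $\lambda\ge\alpha\rho$ everywhere.

Let $\pi(q)$ be the fraction of group $\mathsf B$ that lies in the top $q$ of the population. Access equals $\int\pi\,d\mu$. Scaled skill in group $\mathsf B$ is stochastically smaller than in group $\mathsf A$, so $\pi(q)\le q$. A positive mass of group $\mathsf A$ has scaled skill above $\psi_{\mathsf B}f(1)$, so $\pi=0$ on $[0,q_{\mathsf B}]$ for some $q_{\mathsf B}>0$ that does not depend on $\rho$.

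For (ii), use the notation in the proof of Theorem~\ref{thm:limit}. Once $\eta\le q_{\mathsf B}$, we have $\rc\le\alpha+\sigma=1-\gamma$, and \eqref{eq:lim2} finishes the argument.

For (iii), positive access requires a lottery among the top $q>q_{\mathsf B}$. Then
\[
\Up=\rho(\rho/q)^{1/a}s(q)\le(\rho/q_{\mathsf B})^{1/a}\rho\,s(\rho)\le(\rho/q_{\mathsf B})^{1/a}\,\Op .\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:general}}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
If $\gamma=0$, the policy $\alpha\rho+\beta\lambda^S$ proves both parts, by Lemma~\ref{lem:comp}(ii). Assume $\gamma>0$.

(i) A lottery among the top $q$ has private utility $\rho\,s(q)\,C^{-1}(\rho/q)$, which is largest at $q=\rho$. So we may assume that $\lambda^P$ is non-randomized. Call the score of its admitted applicants $v^P$. Let $\lambda^S$ admit the top $q$ with probability $\ell=\rho/q$. Set $t=1-\alpha\rho-\beta\ell\ge\gamma$ and
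\[
\mu=\alpha\rho\,\delta_1+\beta\ell\,\delta_q+t\,\delta_{\gamma\rho/t}.
\]
This is a policy with at most three levels. By Lemma~\ref{lem:comp}(ii), its scores are at least $\beta$ times those of $\lambda^S$. The top $\gamma\rho/t\le\rho$ are admitted with certainty and, by the same lemma, score at least $tv^P$. Hence $\Up\ge\gamma\rho\,v^P=\gamma\,\Up(\lambda^P)$.

(ii) Use \eqref{eq:cand} with $w=1$, so that $t=1-\alpha\rho-\beta$, and with $h=\gamma/t$. Then \eqref{eq:cap} holds. Lemma~\ref{lem:comp}(ii) gives $v(q)\ge\beta v^S(q)$ and $v(q)\ge t\,v^P(q/h)$. Also,
\[
\lambda(q)\ge\alpha\rho+t\lambda^P(q/h)\ge(1-\beta)\lambda^P(q/h).
\]
Integrating gives both bounds.

For the last claim, take power-law costs. Jensen's inequality gives $\Os\le f(1)\rho^{1/a}$, and clearly $\Op\le f(1)\rho$. The two-level suprema are at least $f(0)\rho^{1/a}$ and $f(0)\rho$, by taking $q\to1$ and $q=\rho$. The two kinds of benchmark thus differ by a factor of at most $f(1)/f(0)$. Apply Theorem~\ref{thm:limit} with $a$ and $f(1)/f(0)$ close to $1$, and then $\rho$ small.
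\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
We first use a piecewise linear cost and a weakly monotone skill function, and perturb them in the last step.

\emph{Step 1: the instance.} Fix
\[
b=10^{-5},\qquad G=1/b,\qquad A=1-b,\qquad H=\exp(8),\qquad \kappa=1+1/b .
\]
Let $D$ be large. Terms written $o(1)$ vanish as $D\to\infty$, uniformly over policies. Let $C'(z)=1/D$ for $z<b$ and $C'(z)=1$ for $z>b$, and let $\rho=b/(4D)$.

We use the coordinate $x=Gq/\rho\in[0,4GD/b]$ and measure utilities in units of $\rho/G$. A policy is then a probability measure with $\int x\,d\mu=G$, and $\Us=\int v\,dx$ and $\Up=\int\lambda v\,dx$. Define
\[
s_0(x)=\min\Bigl\{H,\ \max\Bigl\{1,\frac1{2x}\Bigr\}\Bigr\},\qquad\text{so that}\qquad\int_0^Gs_0=G+\tfrac12\ln H=G+4 .
\]
Put $\xi=A/(DH)$, $J=\lceil2D/b\rceil$ and $\xi'=2^{-J-1}\xi$. The skill function is
\[
s(x)=\begin{cases}
A/(D\max\{x,\xi'\}) & x\le\xi,\\
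s_0(x) & \xi\le x\le G,\\
\kappa/D & x\ge G+1/D,
\end{cases}
\]
interpolated linearly on $[G,G+1/D]$. For large $D$ it is continuous, positive and non-increasing.

Suppose that an atom of mass $\Delta$ at skill $s$ raises the score from $v$ to $v+d$. Its \emph{cheap part} $d_0$ is the length of $[v,v+d]\cap[0,bs]$. Equation \eqref{eq:rec} reads $s\Delta=d-d_0+d_0/D$. Hence
\begin{equation}\label{eq:inc}
s\Delta\le d\le Ds\Delta,\qquad d-d_0\le s\Delta .
\end{equation}
An increment $d$ at position $x$ contributes $xd$ to $\Us$ and $\Lambda(x)d$ to $\Up$, where $\Lambda(x)=\int_0^x\lambda\le\min\{x,G\}$.

\emph{Step 2: the benchmarks.} We claim that
\begin{equation}\label{eq:bench}
\Op\ge G(1+b)-o(1),\qquad \Os\ge\kappa G+b(G+4)+A-o(1).
\end{equation}
Non-randomized admissions give the first bound. For the second, let $n=\lfloor\sqrt D\rfloor$ and place the following atoms.
\begin{itemize}
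\item Put mass $b/D$ at each point $iG/n$, for $1\le i\le n$.
\item Divide mass $1-(n+1)b/D$ equally among the points $2^{-j}\xi$, for $2\le j\le J+1$. Each receives at most $b/(2D)$.
\item The atoms so far use capacity $o(1)$. Spend the remaining capacity on one atom at $2GD/b$, whose mass is then at most $b/(2D)$. Put the leftover mass at $0$.
\end{itemize}
The increment at $2GD/b$ is entirely cheap, so it equals $\kappa$ times the mass of that atom. It contributes $\kappa G-o(1)$ to $\Us$ on $x>G$.

Since $C(b)=b/D$, the score at each point $iG/n$ is at least $b\,s_0(iG/n)$. Before we count the atoms below $\xi$, the scores on $[0,G]$ thus integrate to at least $b(G+4)-o(1)$. By Lemma~\ref{lem:comp}(i), these scores are at most $H(b+(n+1)b/D)\le2bH$.

The skill at $2^{-j}\xi$ is $2^jH$. Raising a score of at most $b2^{j-1}H$ to $b2^jH$ at that skill requires mass at least $b/(2D)$. By induction, the score at $2^{-j}\xi$ is at most $b2^jH$, and each of these increments is entirely cheap. Each contributes $xDs\Delta=A\Delta$, for a total of $A-o(1)$. This proves \eqref{eq:bench}.

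\emph{Step 3: bounds for an arbitrary policy.} Define
\[
L=\int_{[0,\sqrt D]}x\,d\mu,\qquad t=\mu([\tfrac12,\sqrt D]),\qquad t_1=\mu((\xi,\tfrac12)),\qquad t_2=\mu([0,\xi]).
\]
Then $t_1+t_2\le1-t$. The atoms beyond $\sqrt D$ have total mass at most $G/\sqrt D$, so $\Lambda(G+1)\le L+o(1)$. Let $\chi=1$ if some atom in $(\xi,\frac12)$ has a positive cheap part, and $\chi=0$ otherwise. We bound the contributions of all increments, using \eqref{eq:inc}.
\begin{itemize}
\item \emph{Atoms beyond $G+1/D$.} By Lemma~\ref{lem:comp}(i), their increments total at most $(1+b)\kappa/D$. They contribute $o(1)$ to $\Up$. Those at positions up to $\sqrt D$ contribute $o(1)$ to $\Us$. The others have $d\le\kappa\Delta$ and contribute at most $\kappa(G-L)$.
\item \emph{Atoms in $[0,\xi]$.} Here $xDs\le A$, so they contribute at most $At_2$ to either utility.
\item \emph{The parts $d-d_0$ of atoms in $(\xi,G+1/D]$.} For $x\ge\frac12$ we have $s\le1$, so these parts contribute at most $L$ to $\Us$ and at most $tL+o(1)$ to $\Up$. For $x<\frac12$ we have $xs\le\frac12$, so they contribute at most $t_1/2$ to either utility.
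\item \emph{The cheap parts of atoms in $(\xi,G+1/D]$.} Let $E(x)$ be the sum of those at positions at least $x$. They are lengths of disjoint intervals of scores, so $E\le b+b\chi(s_0-1)$ on $[0,G+1/D]$, and $E=0$ beyond. They contribute at most $bG+4b\chi+o(1)$ to $\Us$. We have $\lambda\le t+t_1+o(1)$ on $x>\xi$, and $\xi=o(1)$. So they contribute at most $bL+4b\chi(t+t_1)+o(1)$ to $\Up$.
\end{itemize}
Summing, and using $\frac12+4b\le A$, we obtain
\begin{align}
\Us&\le\kappa(G-L)+L+A(1-t)+bG+4b\chi+o(1),\label{eq:ubs}\\
\Up&\le(t+b)L+A(1-t)+4b\chi t+o(1).\label{eq:ubp}
\end{align}

\emph{Step 4: a contradiction.} Suppose that $\rs\ge1-b-2\delta_0$ and $\rp\ge b-2\delta_0$. Note that
\[
(1-b)\bigl(\kappa G+b(G+4)+A\bigr)=\kappa(G-1)+bG+1+b-3b^2,\qquad b\cdot G(1+b)=1+b .
\]
Let $\delta=b^2/40$. For $\delta_0$ small enough and $D$ large enough, \eqref{eq:bench}, \eqref{eq:ubs} and \eqref{eq:ubp} give
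\begin{align}
(L-1)/b&\le(1-b)(1-t)+4b\chi-b+3b^2+\delta,\label{eq:I}\\
(t+b)(L-1)&\ge b(1-t)-4b\chi t-\delta .\label{eq:II}
\end{align}
By \eqref{eq:I}, $L-1\le2b$. If $t<1/10$, the left side of \eqref{eq:II} is below $b/4$ and the right side is at least $b/2-\delta$, which is impossible. So $t\ge1/10$.

The atoms in $(G,\sqrt D]$ have total mass at most $L/G\le2b$. The atoms in $[\frac12,G]$, where $s=1$, therefore have mass at least $1/10-2b$. By \eqref{eq:inc}, they raise the score to at least $1/10-2b$. This exceeds $bH<0.03$, so $\chi=0$.

Now \eqref{eq:I} gives $L-1\le b(1-b)(1-t)-b^2/2$. Since $1/10\le t+b\le1+b$,
\[
(t+b)(L-1)\le b(1-t)-b^2/20 ,
\]
which contradicts \eqref{eq:II}.

\emph{Step 5: perturbation.} Fix such $D$ and $\delta_0$. Replace $f(\theta)$ by $(1+\varepsilon\theta)f(\theta)$ and $C'(z)$ by $\bigl(1+\frac{\varepsilon z}{1+z}\bigr)C'(z)$. The new $f$ is strictly increasing and the new $C$ is strictly convex. Taking $g(e)=e$ and $p=C$ gives an instance of the model.

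Multiplying $C$ by $1+\varepsilon$ has the same effect in \eqref{eq:rec} as dividing $\mu$ by $1+\varepsilon$. So, by Lemma~\ref{lem:comp}(ii) and (iii), the perturbation multiplies every score of every policy by a factor between $(1+\varepsilon)^{-1}$ and $1+\varepsilon$. The shares $\rs$ and $\rp$ grow by a factor of at most $(1+\varepsilon)^2$. For small $\varepsilon$, the conclusion therefore holds with margin $\delta_0$.
\end{proof}

\end{document}
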